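\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Ends}{ends}

\title{A Short Proof that Semilinear Priority\\ Vector Addition Systems are Flattable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Priority vector addition systems extend Petri nets by nested zero tests. Building on Leroux's theory of ordinary Petri nets, Guttenberg proved that their reachability relations, intersected with any semilinear relation, are finite unions of translates of smooth periodic sets. He deduced that a semilinear reachability relation is flattable, that is, witnessed by runs without nested loops. We give a short proof of both statements that assumes no earlier result about vector addition systems. Flattability turns out not to need smoothness: it follows from the well-quasi-order on runs and one application of the Knaster--Kuratowski--Mazurkiewicz lemma. Smoothness is proved separately, by showing that the vectors which can be pumped into runs are described by the same kind of expression as the reachability relation itself.
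\end{abstract}

\section{Introduction}

A vector addition system (VAS), or Petri net, manipulates finitely many non-negative counters by adding fixed vectors to them. Whether one configuration can reach another is decidable \cite{Mayr81,Kosaraju82}, although the reachability relation need not be semilinear.

Two theorems of Leroux connect reachability with semilinear sets nonetheless. Non-reachability always has a semilinear inductive invariant as a certificate \cite{Leroux09,Leroux11}. Moreover, a semilinear reachability set or relation is \emph{flattable} \cite{Leroux13}: the transition sequences in a single language $w_1^*\cdots w_r^*$ already produce all of it.

In a \emph{Priority VAS} (PVAS), a transition may also require the first $k$ counters to be zero. Reachability is still decidable, as shown by Reinhardt \cite{Reinhardt08} and, through invariants, by Bonnet \cite{Bonnet11,Bonnet13}. Guttenberg \cite{Guttenberg24} extended flattability to PVAS. His main theorem decomposes the reachability relation into translates of \emph{smooth} periodic sets, in which every linear subset has a flattable translate. The proof takes from \cite{Leroux13} the theorem for VAS, a series of lemmas on reflexive periodic relations, and a theorem on transitive closures of definable cones. The passage from the decomposition to flattability is also taken from \cite{Leroux13}. Since then, Guttenberg, Czerwi\'nski and Lasota \cite{GCL25} have obtained Ackermannian algorithms for reachability and semilinearity of PVAS. Bizi\`ere, Leroux and Sutre have given new constructions of invariants for VAS and branching VAS \cite{BLS26a,BLS26b}.

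We reprove Guttenberg's decomposition and flattability theorems in full (Theorem~\ref{thm:main}). Apart from elementary convexity, the proof uses only the lemmas of Dickson and Higman, basic facts on semilinear sets, quantifier elimination for linear inequalities, and the Knaster--Kuratowski--Mazurkiewicz (KKM) lemma. Two ideas account for the simplification.

\paragraph{Covering by pumped sets.}
Pumping finitely many vectors into one run yields a linear set, which we call a \emph{pumped set}. Such sets are easy to flatten. The difficulty is to cover a given semilinear set with finitely many of them.

For example, $\N^2$ is the union of the periodic sets $\{x\le y\}$ and $\{x>y\}\cup\{0\}$. But finitely many linear sets, each taking all its periods from one of these two, miss almost all points $(n^2+n,n^2)$. For runs this obstruction disappears. Choose a run for every point, and apply the well-quasi-order to the \emph{pairs} of runs at $(n,n)$ and $(n+1,n)$. Two such pairs are comparable, so a multiple of $(1,1)$ can be pumped on both sides of the border.

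In general we compare the runs in whole boxes of neighbouring points. Every integer point of a large simplex then receives a non-zero vector that can be pumped throughout its box. The KKM lemma shows that the cones spanned by the vectors of neighbouring points cover the orthant. This argument needs no definability, and it includes ordinary VAS as a special case.

\paragraph{Directions from a second expression.}
Smoothness requires the cone of \emph{directions} of a periodic set to be definable. Directions behave badly under composition, which is why \cite{Guttenberg24} needs a stronger induction hypothesis and transitive closures of cones. The cone \emph{generated} by a periodic set, in contrast, commutes with composition. We only analyse generated cones. We then observe that the directions are generated by a set which has an expression of its own.

\paragraph{Origin of the other ingredients.}
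To our knowledge these two ideas are new. The other ingredients are adapted from earlier work, and we prove them here. The description of nested zero tests by monotone transitive closures is from \cite{Reinhardt08,Guttenberg24}. The order on runs is due to Jan\v{c}ar \cite{Jancar90} and Leroux \cite{Leroux11} for VAS, and to Bonnet \cite{Bonnet11,Bonnet13} and Guttenberg \cite{Guttenberg24} for PVAS. Our pumping systems use a weak form of amalgamation \cite{LS15}; related abstractions appear in \cite{ASSZ24,BLS26b}. Removing lower-dimensional remainders by induction is from \cite{Leroux13}. The analysis of generated cones in Section~\ref{sec:cones} follows \cite{Leroux11} and its extension in \cite{Bonnet11}.

\paragraph{Structure of the paper.}
Sections~\ref{sec:prelim} and~\ref{sec:pvas} fix notation and the model. Section~\ref{sec:expr} gives an expression for the reachability relation, and Section~\ref{sec:wqo} orders the runs of an expression. Section~\ref{sec:flat} states the main theorem and proves flattability. Section~\ref{sec:smooth} proves smoothness.

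\section{Preliminaries}\label{sec:prelim}

The support of a vector $x$ is $\supp(x)=\{i\mid x(i)\neq0\}$. For $F\subseteq\Q^n$, the sets $\N(F)$, $\Z(F)$ and $\cone(F)$ consist of the finite linear combinations of $F$ with coefficients in $\N$, $\Z$ and $\Q_{\ge0}$ respectively. A set $C$ is a \emph{cone} if $C=\cone(C)$. A set $P\subseteq\N^n$ is \emph{periodic} if $P=\N(P)$, and then $\cone(P)=\Q_{\ge0}P$. A \emph{linear set with $r$ periods} has the form $b+A\N^r$ with $b\in\N^n$ and $A\in\N^{n\times r}$. Finite unions of linear sets are \emph{semilinear}.

A relation on $\N^d$ is treated as a subset of $\N^{2d}$. We write $\Id$ for the identity, $\circ$ for composition from left to right, and $T^*$ for the reflexive transitive closure. A relation $T$ is \emph{monotone} if $T+\Id=T$, where sums of sets are taken elementwise.

A quasi-order is a \emph{well-quasi-order} (wqo) if every infinite sequence has an infinite non-decreasing subsequence. Every subset $Y$ of a wqo has a finite \emph{basis}: a finite subset of $Y$ with an element below each element of $Y$. Subsets, finite disjoint unions and finite products of wqos are wqos (Dickson). So is the set of words over a wqo, where a word \emph{embeds} into another if it is letterwise below a scattered subword of it (Higman).

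We use two more classical results.

\begin{fact}[Ginsburg and Spanier \cite{GS64,GS66}]\label{fact:gs}
Every Presburger-definable subset of $\N^r$ is a finite union of linear sets with linearly independent periods. In particular, the intersection of $\N^r$ with a rational affine hyperplane is a finite union of linear sets with fewer than $r$ periods.
\end{fact}

\begin{fact}[KKM lemma \cite{KKM29}]\label{fact:kkm}
Let $N>0$, and let $C_1,\dots,C_r$ be closed subsets of the simplex $\Delta=\{\xi\in\mathbb{R}_{\ge0}^r\mid\|\xi\|_1=N\}$. If every $\xi\in\Delta$ lies in some $C_i$ with $i\in\supp(\xi)$, then $C_1\cap\dots\cap C_r\ne\emptyset$.
\end{fact}

\section{Priority Vector Addition Systems}\label{sec:pvas}

Let $Z_k=\{x\in\N^d\mid x(1)=\dots=x(k)=0\}$. A \emph{PVAS} of dimension $d$ is a finite set of transitions. A transition $t$ consists of a \emph{level} $k\in\{0,\dots,d\}$ and vectors $a\in Z_k$ and $b\in\N^d$. It induces the linear relation
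\[
{\to_t}=\{(a+z,\,b+z)\mid z\in Z_k\}.
\]
For a word $w=t_1\cdots t_n$ put ${\to_w}={\to_{t_1}}\circ\dots\circ{\to_{t_n}}$. The \emph{reachability relation} $R$ is the union of all $\to_w$. The sets $Z_k$ shrink as $k$ grows. Hence, if $w$ only uses levels at most $k$, then
\begin{equation}\label{eq:mono}
x\to_w y\quad\text{implies}\quad x+z\to_w y+z\qquad\text{for all }z\in Z_k.
\end{equation}

\begin{remark}
This format includes the PVAS with states of \cite{Guttenberg24}. An edge that tests the first $k$ counters and adds $f\in\Z^d$ has level $k$, and $a,b$ are the negative and positive parts of $f$. If $a\notin Z_k$, the edge is never enabled and is dropped. States become unit vectors on additional last coordinates; the source state is appended to $a$ and the target state to $b$. The original reachability relation is then the intersection of $R$ with a semilinear relation, so Theorem~\ref{thm:main} applies to it.
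\end{remark}

\begin{definition}
A relation is \emph{flattable} if it is contained in ${\to_{w_1}^*}\circ\dots\circ{\to_{w_r}^*}$ for some transition words $w_1,\dots,w_r$.
\end{definition}

Subsets, finite unions and compositions of flattable relations are flattable. For the last two, concatenate the lists of words.

\section{Regular Expressions for Priority VAS}\label{sec:expr}

For $L\subseteq\Q^n\times\Q^{n_1}\times\dots\times\Q^{n_k}$ and $X_i\subseteq\Q^{n_i}$, write
\[
L[X_1,\dots,X_k]=\{x\mid(x,x_1,\dots,x_k)\in L\text{ for some }x_1\in X_1,\dots,x_k\in X_k\}.
\]
If $L$ is a linear set, we call this operation a \emph{join}. The case $k=0$ gives the linear sets themselves. Composition is the join with $L=\{((x,z),(x,y),(y,z))\mid x,y,z\in\N^d\}$. Intersection with a linear set, addition of $\Id$, and images under matrices over $\N$ are joins as well. The last of these covers deleting coordinates, permuting them and inserting zeros.

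\begin{definition}
\emph{Expressions} are built from finite unions, joins, and the \emph{monotone star} $T\mapsto(T+\Id)^*$. A set denoted by an expression is \emph{regular}.
\end{definition}

In particular, $T^*$ is regular whenever $T$ is regular and monotone.

\begin{lemma}\label{lem:regular}
Let $R$ be the reachability relation of a PVAS. Then $R\cap S$ is regular for every semilinear $S$.
\end{lemma}

\begin{proof}
Let $E_k$ be the union of the relations $\to_t$ of level $k$. Let $R_k$ be reachability using levels at most $k$, with $R_{-1}=\Id$. Put
\[
T_k=(E_k\circ R_{k-1})\cap(Z_k\times Z_k).
\]
By \eqref{eq:mono}, $T_k$ is a monotone relation on $Z_k$. We identify $Z_k$ with $\N^{d-k}$ and take the star $T_k^*$ there. Cut a transition sequence before each of its transitions of level $k$. Every cut is at a configuration in $Z_k$, so
\begin{equation}\label{eq:levels}
R_k=R_{k-1}\ \cup\ \bigl(R_{k-1}\circ T_k^*\circ E_k\circ R_{k-1}\bigr).
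\end{equation}
By induction $R=R_d$ is regular, and $R\cap S$ is a finite union of joins applied to $R$.
\end{proof}

\section{A Well-Quasi-Order on Runs}\label{sec:wqo}

\subsection{Pumping Systems}

We need one property of runs: a vector that can be pumped into a run can be pumped into every larger run.

\begin{definition}
A \emph{pumping system} for $X\subseteq\N^n$ is a wqo $\Omega$ of \emph{runs} with a surjection $\Ends\colon\Omega\to X$, such that the \emph{transformer sets}
\[
P_\rho=\{\Ends(\sigma)-\Ends(\rho)\mid\sigma\ge\rho\}
\]
are subsets of $\N^n$ and satisfy $P_\rho\subseteq P_\sigma$ whenever $\rho\le\sigma$. A \emph{pumped set} is a linear set $\Ends(\rho)+\N(F)$ with $F\subseteq P_\rho$ finite.
\end{definition}

Every $P_\rho$ is periodic. Indeed, if $\sigma\ge\rho$ witnesses $v\in P_\rho$, then any $v'\in P_\rho$ lies in $P_\sigma$, and a witness for this shows $v+v'\in P_\rho$. Hence pumped sets are subsets of $X$. For a finite basis $\Omega_0$ of $\Omega$ we have
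\begin{equation}\label{eq:decomp}
X=\bigcup_{\rho\in\Omega_0}\bigl(\Ends(\rho)+P_\rho\bigr).
\end{equation}

\subsection{Pumping Systems for Expressions}

\begin{lemma}\label{lem:systems}
Every regular set has a pumping system.
\end{lemma}

\begin{proof}
We construct a system for each expression by induction. For a union, take the disjoint union of the systems.

\emph{Join.} Consider $L[X_1,\dots,X_k]$ with $L=b+A\N^r$, and put $L_0=A\N^r$. A run is a tuple $\rho=(u,\rho_1,\dots,\rho_k)$, where $u\in\N^r$, each $\rho_i$ is a run for $X_i$, and
\[
b+Au=(x,\Ends(\rho_1),\dots,\Ends(\rho_k))
\]
for some $x$. Set $\Ends(\rho)=x$ and order runs componentwise. A larger run arises by increasing $u$ and the $\rho_i$ so that this equation is preserved. Therefore
\begin{equation}\label{eq:join}
P_\rho=L_0[P_{\rho_1},\dots,P_{\rho_k}],
\end{equation}
which grows with $\rho$.

\emph{Star.} Consider $T^*$ with $T=T'+\Id$. Give $T$ the system of this join, and call its runs \emph{steps}. By \eqref{eq:join}, $\Id\subseteq P_\eta$ for every step $\eta$. Write $x\to^*y$ for $(x,y)\in T^*$, and define for $c\in\N^d$
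\[
P_c=\{(x,y)\in\N^d\times\N^d\mid c+x\to^*c+y\}.
\]
This relation is reflexive and transitive. As $T$ is monotone, it grows with $c$. It is also periodic, since $(x,y),(x',y')\in P_c$ give $c+x+x'\to^*c+y+x'\to^*c+y+y'$.

A run for $T^*$ is a sequence $\rho=c_0\eta_1c_1\cdots\eta_nc_n$ with $n\ge0$ and $\Ends(\eta_i)=(c_{i-1},c_i)$. Set $\Ends(\rho)=(c_0,c_n)$. Let $\rho\le\sigma$ if $\Ends(\rho)\le\Ends(\sigma)$ and $\eta_1\cdots\eta_n$ embeds into the word of steps of $\sigma$. This is a wqo by Dickson and Higman. The runs above $\rho$ are exactly the runs $\sigma=\sigma_0\eta_1'\sigma_1\cdots\eta_n'\sigma_n$ in which $\eta_i'\ge\eta_i$ and both ends of $\sigma_i$ are at least $c_i$. Hence
\begin{equation}\label{eq:star}
P_\rho=P_{c_0}\circ P_{\eta_1}\circ P_{c_1}\circ\dots\circ P_{\eta_n}\circ P_{c_n}.
\end{equation}
In the same formula for $P_\sigma$, keep the factors of the steps $\eta_i'$ and of the first configuration of each $\sigma_i$. They contain the factors of \eqref{eq:star}, in the same order, and all other factors are reflexive. Thus $P_\rho\subseteq P_\sigma$.
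\end{proof}

\subsection{Geometric Preliminaries}

A subset of $\Q^n$ is \emph{definable} if it is first-order definable in $(\Q,+,\le)$. By quantifier elimination, this means that it is a Boolean combination of homogeneous linear inequalities with integer coefficients. The next notions go back to \cite{Leroux13}, and we use the versions of \cite{Guttenberg24}.

\begin{definition}
Let $P$ be periodic. The set $\dir(P)$ of \emph{directions} consists of the $v\in\Q^n$ such that $x+\N mv\subseteq P$ for some $x$ and some integer $m\ge1$. The set $P$ is \emph{well-directed} if every infinite sequence in $P$ has an infinite subsequence $p_0,p_1,\dots$ with $p_i+\N(p_j-p_i)\subseteq P$ for all $i\le j$. It is \emph{smooth} if it is well-directed and $\dir(P)$ is definable.
\end{definition}

The set $\dir(P)$ is a cone. It is closed under scaling, and if $P$ contains $x+\N mv$ and $x'+\N m'v'$, then it contains $x+x'+\N mm'(v+v')$.

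\section{Semilinear Priority VAS are Flattable}\label{sec:flat}

\subsection{The Main Theorem and an Outline of its Proof}

\begin{theorem}[Guttenberg \cite{Guttenberg24}]\label{thm:main}
Let $R$ be the reachability relation of a PVAS, and let $S$ be a semilinear relation.
\begin{enumerate}
\item If $S\subseteq R$, then $S$ is flattable. In particular, $R$ is flattable if it is semilinear.
\item $R\cap S$ is a finite union of relations $b+P$, where $P$ is smooth periodic and $\cone(P)$ is definable.
\end{enumerate}
\end{theorem}

The formulation in \cite[Section~6.1]{Guttenberg24} asks that for every linear $L\subseteq b+P$ there be a $p\in P$ with $p+L$ flattable. By part~1 we can take $p=0$.

For part~1, we first cover a semilinear set by pumped sets in an arbitrary pumping system. We then flatten pumped sets along the recursion \eqref{eq:levels}. Part~2 is independent of this and is proved in Section~\ref{sec:smooth}.

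\subsection{Covering Semilinear Sets by Pumped Sets}

\begin{theorem}\label{thm:cover}
In any pumping system for $X$, every semilinear subset of $X$ is contained in a finite union of pumped sets.
\end{theorem}

\begin{proof}
It suffices to treat a linear set $b+A\N^r\subseteq X$. We use induction on $r$. For $r=0$ the set is a point, which is a pumped set. Let $r\ge1$.

For each $x\in\N^r$ choose a run $\rho_x$ with $\Ends(\rho_x)=b+Ax$. Write $x\preceq y$ if $x\le y$ and $\rho_x\le\rho_y$, and put $Q_x=\{v\in\N^r\mid Av\in P_{\rho_x}\}$. Then $\preceq$ is a wqo, each $Q_x$ is periodic, and
\begin{equation}\label{eq:pull}
x\preceq y\quad\text{implies}\quad y-x\in Q_x\subseteq Q_y.
\end{equation}
We shall cover $\N^r$ by finitely many sets $u+\N(F)$ with $F\subseteq Q_u$ finite, together with finitely many rational affine hyperplanes. This is enough. The map $x\mapsto b+Ax$ sends the former to pumped sets, and the latter are handled by Fact~\ref{fact:gs} and the induction hypothesis.

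\medskip\noindent\emph{Step 1: a common modulus.}
If $Q_x$ spans $\Q^r$, then the group $\Z(Q_x)$ has finite index in $\Z^r$. The set of all such $x$ has a finite $\preceq$-basis. Let $m\ge1$ be a common multiple of the indices at the basis elements. By \eqref{eq:pull},
\begin{equation}\label{eq:modulus}
m\Z^r\subseteq\Z(Q_x)\quad\text{whenever $Q_x$ spans $\Q^r$.}
\end{equation}

\medskip\noindent\emph{Step 2: vectors shared by a box.}
Write $x\sqsubseteq y$ if $\supp(x)=\supp(y)$ and $x+z\preceq y+z$ for all $z\in\{0,\dots,m\}^r$. This is a wqo by Dickson's lemma. So for all but finitely many $x$ there is a $y\ne x$ with $x\sqsubseteq y$. Choose an integer $N\ge1$ such that the simplex $\Delta=\{\xi\in\mathbb{R}^r_{\ge0}\mid\|\xi\|_1=N\}$ contains none of the exceptions. For each $x\in\Delta\cap\N^r$ pick such a $y$ and set $f(x)=y-x$. Then
\begin{equation}\label{eq:field}
f(x)\ne0,\qquad\supp(f(x))\subseteq\supp(x),\qquad f(x)\in Q_{x+z}\ \text{ for all }z\in\{0,\dots,m\}^r.
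\end{equation}

\medskip\noindent\emph{Step 3: covering by cones.}
Interpolate $f$ by the continuous map
\[
g(\xi)=\sum_{x\in\Delta\cap\N^r}\max\bigl(0,\,1-\|\xi-x\|_\infty\bigr)\,f(x)\qquad(\xi\in\Delta).
\]
A point $x$ contributes to this sum exactly if it arises from $\xi$ by rounding each coordinate up or down. Some rounding preserves the coordinate sum, so $g(\xi)\ne0$. Every rounding preserves zero coordinates, so $\supp(g(\xi))\subseteq\supp(\xi)$.

Let $t\in\N^r$. We may assume $t\neq0$, since $0$ lies in a hyperplane. Consider the closed sets
\[
C_i=\Bigl\{\xi\in\Delta\ \Big|\ \frac{g(\xi)(i)}{\|g(\xi)\|_1}\ge\frac{t(i)}{\|t\|_1}\Bigr\}\qquad(1\le i\le r).
\]
Summed over $i\in\supp(g(\xi))$, the left-hand sides give $1$ and the right-hand sides at most $1$. So every $\xi$ lies in some $C_i$ with $i\in\supp(\xi)$. By Fact~\ref{fact:kkm}, some $\xi$ satisfies all $r$ inequalities. Summed over all $i$, both sides give $1$, so these are equalities. Thus $t$ is a positive multiple of $g(\xi)$.

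By Carath\'eodory's theorem, $t$ is a non-negative combination of a linearly independent set $B$ of vectors $f(x)$, where each $x$ is a rounding of $\xi$. Choose $u\in\lceil\xi\rceil+\{0,\dots,m-1\}^r$ with $t-u\in m\Z^r$. Every rounding $x$ of $\xi$ satisfies $u-x\in\{0,\dots,m\}^r$, so $B\subseteq Q_u$ by \eqref{eq:field}. Since $\Delta$ is bounded, only finitely many pairs $(u,B)$ arise as $t$ varies.

\medskip\noindent\emph{Step 4: from cones to integer points.}
Fix a pair $(u,B)$ and consider the points $t$ that led to it. If $|B|<r$, they lie in one hyperplane. Otherwise $B$ is a basis of $\Q^r$, and $t-u\in\Z(Q_u)$ by \eqref{eq:modulus}. The image of $Q_u$ in the finite group $\Z^r/\Z(B)$ is a submonoid, hence a subgroup, hence equal to the image of $\Z(Q_u)$. Choose a finite set $F\subseteq Q_u$ with this same image. Each of our points can then be written as
\[
t=u+p+\sum_{v\in B}n_vv\qquad\text{with }p\in F\text{ and }n_v\in\Z.
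\]
The coordinates of $t$ in the basis $B$ are non-negative, and $u+p$ takes finitely many values. So all $n_v$ are at least $-K$, for a constant $K$ independent of $t$. If all $n_v$ are non-negative, then $t\in u+\N(F\cup B)$. Otherwise $t$ lies in one of the finitely many hyperplanes obtained by fixing $p$, one $v\in B$, and a value $n_v\in\{-K,\dots,-1\}$.
\end{proof}

\subsection{Flattening Pumped Sets}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Call a relation \emph{good} if all its semilinear subsets are flattable. Subsets of good relations are good, and so are $\Id$ and the $E_k$. By Theorem~\ref{thm:cover}, a regular relation is good as soon as the pumped sets of one of its pumping systems are flattable.

Let $X$ and $Y$ be regular and good. Then $X\cup Y$ is good, since its pumped sets are those of $X$ and of $Y$. For $X\circ Y$, formula \eqref{eq:join} reads $P_\rho=P_{\rho_1}\circ P_{\rho_2}$. Given a finite $F\subseteq P_\rho$, split each $(x,z)\in F$ into $(x,y)\in P_{\rho_1}$ and $(y,z)\in P_{\rho_2}$, and collect the halves in $F_1$ and $F_2$. Then
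\[
\Ends(\rho)+\N(F)\subseteq\bigl(\Ends(\rho_1)+\N(F_1)\bigr)\circ\bigl(\Ends(\rho_2)+\N(F_2)\bigr).
\]
Both factors are flattable, so $X\circ Y$ is good.

Now assume that $R_{k-1}$ is good. Then so is $T_k\subseteq E_k\circ R_{k-1}$. Take a pumped set of $T_k^*$ and split its periods in the same way along \eqref{eq:star}. It is then contained in a composition of relations of two kinds. The first kind are linear subsets of $T_k$, which are flattable. The second kind have the form
\[
(c,c)+\N(x_1,y_1)+\dots+\N(x_s,y_s)\qquad\text{with }(x_i,y_i)\in P_c\text{ and }c,x_i,y_i\in Z_k.
\]
For these, choose words $w_i$ using levels at most $k$ with $c+x_i\to_{w_i}c+y_i$. By \eqref{eq:mono}, the word $w_1^{n_1}\cdots w_s^{n_s}$ leads from $c+\sum_in_ix_i$ to $c+\sum_in_iy_i$, since each copy of $w_i$ exchanges one summand $x_i$ for $y_i$. So the second kind is flattable too, and $T_k^*$ is good.

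By \eqref{eq:levels}, $R_k$ is good. By induction on $k$, so is $R=R_d$.
\end{proof}

In \cite{Guttenberg24}, flattability is first defined recursively on expressions and then translated to transition words. The covers above have the same recursive shape: under a star, boundedly many flattable pieces of the inner relation alternate with iterations of fixed runs.

The version for reachability sets follows at once.

\begin{corollary}
Let $X,Y$ be semilinear sets of configurations of a PVAS, and suppose that every element of $Y$ is reachable from $X$. Then there are words $w_1,\dots,w_r$ such that every element of $Y$ is reachable from $X$ along a word in $w_1^*\cdots w_r^*$.
\end{corollary}

\begin{proof}
Take a pumping system for $R\cap(X\times\N^d)$. Keeping only the target of each run gives a pumping system for the set reachable from $X$. By Theorem~\ref{thm:cover}, finitely many of its pumped sets cover $Y$. Each is the projection of a pumped set of the original system, which is flattable by part~1 of Theorem~\ref{thm:main}.
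\end{proof}

\section{Transformer Sets are Smooth}\label{sec:smooth}

In this section, the runs of an expression are those constructed in Lemma~\ref{lem:systems}.

\subsection{Generated Cones are Definable}\label{sec:cones}

We begin with a variant of a criterion from \cite{Leroux11}. A bar denotes topological closure in $\Q^n$.

\begin{lemma}\label{lem:criterion}
Let $C\subseteq\Q^n$ be a cone. Suppose that for every subspace $V$ there is a definable set $K$ with $C\cap V\subseteq K\subseteq\overline{C\cap V}$. Then $C$ is definable.
\end{lemma}

\begin{proof}
We show by induction on $\dim V$ that $C\cap V$ is definable. Take a quantifier-free formula for $K$. Those of its linear forms that do not vanish on $V$ define hyperplanes $V_1,\dots,V_s$ of $V$. A point $x\in K$ outside them is interior to $K$ relative to $V$. Surround $x$ by a full-dimensional simplex of $V$ inside $K$, and move its vertices slightly into $C\cap V$. The new simplex still contains $x$, so $x\in C$. Hence $C\cap V$ is the union of $K\setminus\bigcup_iV_i$ and the sets $C\cap V_i$, which are definable by induction.
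\end{proof}

\begin{lemma}\label{lem:cones}
For every run $\rho$ of an expression, $\cone(P_\rho)$ is definable.
\end{lemma}

\begin{proof}
We use induction on the expression. Unions are immediate. For periodic sets, clearing denominators gives
\[
\cone(L_0[P_1,\dots,P_k])=\cone(L_0)[\cone(P_1),\dots,\cone(P_k)].
\]
This settles joins by \eqref{eq:join}. It also applies to the compositions in \eqref{eq:star}. For a star $T^*$ it thus remains to show that $\cone(P_c)$ is definable, knowing that $\cone(P_\eta)$ is definable for every step $\eta$.

We apply Lemma~\ref{lem:criterion}. Fix a subspace $V$ and put $P=P_c\cap V$, so that $\cone(P)=\cone(P_c)\cap V$. Call a run of $T^*$ \emph{admissible} if its ends lie in $(c,c)+P$.

\medskip\noindent\emph{The counters that can grow.}
Let $H$ be the set of $h\in\N^d$ such that $c+h$ occurs on an admissible run. Equivalently, $(p,h),(h,q)\in P_c$ for some $(p,q)\in P$. The set $H$ is periodic, so it has an element $h$ whose support $U$ contains all other supports. Fix this $h$ and a corresponding pair $(p,q)$. Let $\N^U$ and $\Q_{\ge0}^U$ denote the sets of vectors with support in $U$. Then $H\subseteq\N^U$ and $P\subseteq\N^U\times\N^U$. We claim:
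\begin{equation}\label{eq:claim}
\text{if $z\in\N^d$ and both $s$ and $s+z$ occur on admissible runs, then $z\in\N^U$.}
\end{equation}
Let the two runs be $c+x\to^*s\to^*c+y$ and $c+x'\to^*s+z\to^*c+y'$. Monotonicity yields
\[
c+x+x'\to^*s+z+x\to^*c+x+y+z\to^*s+z+y\to^*c+y+y'.
\]
So $x+y+z\in H$, which proves the claim.

\medskip\noindent\emph{A finite graph.}
Let $\eta_1,\dots,\eta_k$ be a basis of the set of steps occurring on admissible runs, with $\Ends(\eta_i)=(s_i,t_i)$. Let $\pi$ delete the coordinates in $U$. Let $G$ be the graph with one edge from $\pi(s_i)$ to $\pi(t_i)$, of weight $t_i-s_i$, for each $i$. Let $W$ be the finite set of weights of its simple cycles. Define
\begin{align*}
D_i&=\{v-u\mid(u,v)\in P_{\eta_i}\text{ and }u,v\in\N^U\},\qquad D=D_1+\dots+D_k,\\
K&=\{(x,y)\in V\mid x,y\in\Q_{\ge0}^U\text{ and }y-x\in\cone(W)+\cone(D)\}.
\end{align*}
Each $D_i$ contains $0$ and is closed under addition, and $\cone(D_i)$ is definable by induction. Hence $K$ is a definable cone.

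\medskip\noindent\emph{The inclusion $\cone(P)\subseteq K$.}
Take an admissible run from $c+x$ to $c+y$, and replace each step by some $\eta_i$ below it. By \eqref{eq:claim}, this changes the ends of the step only on $U$. We obtain a closed walk of $G$ at $\pi(c)$ such that
\begin{equation}\label{eq:walk}
y-x\in(\text{weight of the walk})+D.
\end{equation}
A closed walk decomposes into simple cycles, so $(x,y)\in K$.

\medskip\noindent\emph{The inclusion $K\subseteq\overline{\cone(P)}$.}
For each $i$, apply the previous construction to an admissible run containing $\eta_i$, leaving that step unchanged. Add the resulting pairs and concatenate the walks. This gives a pair $(x_0,y_0)\in P$ that satisfies \eqref{eq:walk} for a closed walk at $\pi(c)$ using every edge.

Let $(x,y)\in K$. After scaling, it is integral and $y-x\in\N(W)+D$. Fix $j\in\N$ and put $(x_j,y_j)=(x_0,y_0)+j(x,y)$. Inserting simple cycles into the walk for $(x_0,y_0)$ shows that $(x_j,y_j)$ also satisfies \eqref{eq:walk} for a closed walk at $\pi(c)$ using every edge. Replace its edges by the pairs $(s_i,t_i)$. For each $i$, add to one occurrence of $(s_i,t_i)$ the pair $(u,v)\in P_{\eta_i}$ responsible for the summand from $D_i$. We get a sequence of pairs in $T$ that has total effect $y_j-x_j$ and still projects under $\pi$ to a closed walk at $\pi(c)$.

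Apply these effects one after another, starting from $c+Nh+x_j$. Outside $U$, the current vector always equals the source of the next pair. On $U$, it is at least that source once $N$ is large. By monotonicity, $(x_j,y_j)\in P_{c+Nh}$ for such an $N$. Since $P_c$ and $P_{c+Nh}$ are periodic, for all $n\in\N$ we have
\[
c+Np+nx_j\to^*c+Nh+nx_j\to^*c+Nh+ny_j\to^*c+Nq+ny_j.
\]
Thus $N(p,q)+n(x_j,y_j)\in P_c\cap V=P$. Dividing by $n$ and letting $n\to\infty$ gives $(x_j,y_j)\in\overline{\cone(P)}$. Dividing by $j$ and letting $j\to\infty$ gives $(x,y)\in\overline{\cone(P)}$.
\end{proof}

\begin{corollary}\label{cor:cone}
If $X$ is regular, then $\cone(X)$ is definable.
\end{corollary}

\begin{proof}
By \eqref{eq:decomp} and Lemma~\ref{lem:cones}, $\cone(X)$ is a finite sum of cones $\cone(b+P)$, where $P$ is periodic and $\cone(P)$ is definable. Such a cone equals the definable set $\{0\}\cup(\Q_{>0}b+\cone(P))$. For the inclusion $\supseteq$, write $\lambda b+\mu p=(\lambda-\mu/n)b+(\mu/n)(b+np)$ with $n$ large.
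\end{proof}

\subsection{From Generated Cones to Directions}

For a run $\rho$ of an expression, we record every larger run together with a vector that can be pumped into it:
\[
J_\rho=\{(\Ends(\sigma),v)\mid\sigma\ge\rho,\ v\in P_\sigma\}.
\]

\begin{lemma}\label{lem:double}
The set $J_\rho$ is regular.
\end{lemma}

\begin{proof}
We use induction on the expression, and reorder coordinates freely. Unions are immediate. For a run $\rho=(u,\rho_1,\dots,\rho_k)$ of a join, \eqref{eq:join} gives $J_\rho=L'[J_{\rho_1},\dots,J_{\rho_k}]$ with the linear set $L'=(b+Au+L_0)\times L_0$. Its first factor constrains the ends, and its second factor constrains the pumped vectors.

Let $\rho=c_0\eta_1\cdots\eta_nc_n$ be a run of $T^*$. We write ends $(s,t)$ with a pumped vector $(x,y)$ as a move from $(s,x)$ to $(t,y)$. Define two relations on $\N^{2d}$:
\[
\Lambda=\{((s,x),(s,y))\mid s+x\to^*s+y\},\qquad J=\bigcup_{\eta\text{ a step}}J_\eta.
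\]
The relation $\Lambda$ is a join applied to $T^*$, so it is regular. It is also reflexive, transitive and monotone. The relation $J$ is regular by induction, because the union can be restricted to a finite basis of the steps. It is monotone as well. Indeed, let $v\in P_\eta$ and $a,a'\in\N^d$. Since $\Id\subseteq P_\eta$, there is a step $\eta'\ge\eta$ with $\Ends(\eta')=\Ends(\eta)+(a,a)$, and $v+(a',a')\in P_\eta\subseteq P_{\eta'}$. Hence
\[
\Gamma=(\Lambda\cup J)^*=\Lambda\circ(J\circ\Lambda)^*
\]
is regular.

By \eqref{eq:star}, a path of shape $\Lambda J\Lambda\cdots J\Lambda$ from $(s,x)$ to $(t,y)$ describes a run $\sigma$ from $s$ to $t$ with $(x,y)\in P_\sigma$, and every such run and vector arise in this way. Moreover, $\sigma\ge\rho$ means that $(s,t)\ge(c_0,c_n)$ and that $n$ steps of $\sigma$ lie above $\eta_1,\dots,\eta_n$, in this order. So $J_\rho$ is the intersection of
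\[
\Gamma\circ J_{\eta_1}\circ\Gamma\circ\dots\circ J_{\eta_n}\circ\Gamma
\]
with the linear set defined by $(s,t)\ge(c_0,c_n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
By Lemma~\ref{lem:regular} and \eqref{eq:decomp}, $R\cap S$ is a finite union of sets $\Ends(\rho)+P_\rho$ for runs $\rho$ of an expression. The cones $\cone(P_\rho)$ are definable by Lemma~\ref{lem:cones}. It remains to show that $P_\rho$ is smooth.

Given a sequence in $P_\rho$, choose witnessing runs above $\rho$, and pass to a subsequence $p_0,p_1,\dots$ whose runs satisfy $\sigma_0\le\sigma_1\le\cdots$. For $i\le j$ we have $p_j-p_i\in P_{\sigma_i}$, and therefore $p_i+\N(p_j-p_i)\subseteq p_i+P_{\sigma_i}\subseteq P_\rho$. So $P_\rho$ is well-directed.

Let $Y=\bigcup_{\sigma\ge\rho}P_\sigma$. Applied to the points of a line $x+\N mv\subseteq P_\rho$, the argument just given puts a positive multiple of $v$ into $Y$. Conversely, let $v\in P_\sigma$ with $\sigma\ge\rho$. Then $\Ends(\sigma)-\Ends(\rho)+\N v\subseteq P_\rho$, so $v$ is a direction. Hence $\dir(P_\rho)=\cone(Y)$. The set $Y$ is a projection of $J_\rho$, so it is regular by Lemma~\ref{lem:double}. By Corollary~\ref{cor:cone}, $\dir(P_\rho)$ is definable.
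\end{proof}

\begin{remark}
Semilinear inductive invariants follow as in \cite{Guttenberg24}, by quoting a theorem of Leroux \cite{Leroux11}. Let $R$ be reflexive and transitive. Suppose that for every semilinear $S$, the relation $R\cap S$ is a finite union of sets $b+P$ with $P$ periodic and $\cone(P)$ definable. The theorem says that whenever $(x,y)\notin R$, some semilinear set is closed under $R$, contains $x$ and omits $y$. Part~2 of Theorem~\ref{thm:main} supplies this hypothesis for PVAS.
\end{remark}

\section{Conclusion}

Flattability of semilinear Priority VAS needs only a well-quasi-order on runs under which pumping is inherited. The covering argument behind it holds in every pumping system, so it may be useful for other models whose runs can be amalgamated. Definability is needed only for the smooth decomposition, and there it is enough to understand generated cones.

The proof gives no bound on the number or length of the words $w_1,\dots,w_r$. A natural next step is to bound the modulus $m$, the size $N$ of the simplex and the vectors $f(x)$ in Theorem~\ref{thm:cover}, possibly with the methods of \cite{GCL25}.

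\end{document}
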